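# Tree Depth and Density Shape in LinCDE Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

LinCDE boosting estimates a conditional density by adding shallow trees on the log-density scale. We ask which densities trees of a given depth $D$ can fit when the numbers of trees, splines and observations are unlimited. For a regression with an arbitrary noise shape, we determine the Kullback–Leibler approximation error in the limit of a strong signal. If the mean is a generic function with interactions of order $p$ among at least $D+2$ covariates, the limit is the divergence from the noise density to the densities whose logarithm is a polynomial of degree at most $1+\lfloor D/p\rfloor$. In particular, the best fit is asymptotically Gaussian whenever $p\le D<3p$, whatever the true noise. With exactly $D+1$ covariates and a monotone mean, the degree is $D+1$ regardless of $p$. More splines or a response transformation cannot reduce this error, while centering removes it.

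## 1. Introduction

In boosted regression, the choice of tree depth follows a familiar rule: interactions of order $p$ call for trees of depth $p$ (Friedman, 2001). LinCDE boosting (Gao and Hastie, 2022) uses shallow trees for a harder task, the estimation of a whole conditional density. Its design suggests a division of labor, with splines in the response supplying skewness and modes, and trees supplying the dependence on the covariates. One might therefore expect the same rule to apply.

However, the two roles cannot be separated. A change in location translates a density, whereas a new tree multiplies it by a tilting function. Gao and Hastie observe that a bimodal density is fitted poorly when its location varies widely. They call this the disjoint support problem and offer two remedies, more splines or centering, preferring the second for its lower variance and cost. Their example has one influential covariate. We show that with several covariates the first remedy can fail altogether.

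In this paper, we determine how much shape a given depth can fit. Let $Y=m(X)+\sigma\varepsilon$, where $m$ has interactions of order $p$ among $d$ covariates. Let $A_D(\sigma)$ be the infimum of the Kullback–Leibler risk over LinCDE boosting models of depth $D$. Let $K_r$ be the divergence from the density of $\varepsilon$ to the nearest density $e^P$, with $P$ a polynomial of degree at most $r$. We prove

$$
\lim_{\sigma\to0}A_D(\sigma)=
\begin{cases}
0, & d\le D,\\
K_{D+1}, & d=D+1 \text{ and } m \text{ is monotone},\\
K_{1+\lfloor D/p\rfloor}, & d\ge D+2\text{ and } m \text{ is generic}.
\end{cases}
\tag{1}
$$

The regression rule thus fails in both directions. With many covariates, skewness and bimodality require depth $3p$ rather than $p$. With two covariates and Gaussian noise, stumps fit any monotone interaction in the limit.

Section 2 sets up the problem and reviews earlier work. We then establish (1) in three steps:

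- Section 3 gives a general upper bound and treats additive means.
- Section 4 gives a general lower bound and treats means with interactions.
- Section 5 treats the exceptional case $d=D+1$.

Section 6 describes the fitted densities and the effect of pretreatments, and Section 7 discusses what remains open. The proofs are in the appendix.

## 2. Background

In this section, we define the approximation error and relate it to the literature.

### 2.1 Problem Formulation

We consider the model

$$
Y=m(X)+\sigma\varepsilon,\qquad \varepsilon \text{ independent of } X.
$$

The following assumptions hold throughout.

- The covariate vector $X$ has a lower semicontinuous density $\rho$ on $(0,1)^d$. Its coordinates may be dependent.
- The noise $\varepsilon$ has finite variance and a bounded density $f$, which is bounded away from zero on some interval.
- The function $m$ has *order* $p$: it is a sum of $C^\infty$ functions on $\mathbb R^d$, each depending on at most $p$ coordinates.

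A LinCDE boosting model of depth $D\ge1$ is a conditional density

$$
q(y\mid x)=\kappa(y)\,e^{z(y)^\top\beta(x)-\psi(\beta(x))}.
$$

Here $\kappa$ is the standard Gaussian density and $z$ is any finite vector of natural cubic splines. The function $\beta$ is any finite sum of trees with at most $D$ splits on each path, and $\psi$ normalizes. Denote this class by $\mathcal B_D$, and define

$$
R_\sigma(q)=\mathbb E\,\mathrm{KL}\big(f_{Y\mid X}(\cdot\mid X)\,\|\,q(\cdot\mid X)\big),\qquad
A_D(\sigma)=\inf_{q\in\mathcal B_D}R_\sigma(q).
$$

Thus $A_D(\sigma)$ bounds the error of a fitted model from below for every sample, penalty, learning rate and splitting rule.

Our asymptotic lower bounds hold for the larger class $\mathcal Q_D$ of conditional densities satisfying

$$
\log q(y\mid x)=\sum_{|S|\le D}g_S(y,x_S)+g(x),
\tag{2}
$$

where all terms are Borel and bounded on bounded sets. This class allows other carrying densities and other bases, including bin indicators. The bounds also cover such models restricted to a bounded response range, by letting the log-density tend to $-\infty$ outside the range.

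Covariates on which $m$ does not depend can be added without changing the proof of (1). Hence $d$ may be read as the number of influential covariates.

### 2.2 Literature

The closest result is that of Gao and Hastie (2022, Appendix E), who bound the approximation error by $O(k^{-2s})$ for $k$ splines and log-densities of smoothness $s$. Their trees have arbitrary depth, which corresponds to the first line of (1). In applications the depth is small. For example, Chapelle et al. (2026) run LinCDE with depth at most three.

For tree ensembles in general, Friedman (2001) relates tree size to interaction order, and Breiman (2004) shows that sufficiently large trees span all functions. Ki and Guntuboyina (2026) study the regression class associated with XGBoost. Panton et al. (2023) show by simulation that depth can compensate for a wrong link or a mixed population when there are no interactions. Formula (1) is an exact result in the spirit of their observation.

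Models of the form (2) also appear in smoothing spline ANOVA (Gu, 1995) and additive density regression (Maier et al., 2021). Li et al. (2020) tilt a base model by Bayesian trees and obtain posterior rates when the trees are deep enough to involve all influential covariates. Divergences from hierarchical log-linear models are studied in information geometry (Amari, 2001). Ferguson (1962) studies location families that are exactly exponential families, a question about the sufficient statistics rather than the interaction order. We know of no earlier determination of the error of (2) for a regression model with more covariates than $D$.

Our proofs borrow three classical devices: Fréchet's (1909) description of polynomials by finite differences, the counting of Taylor coefficients associated with Hilbert's (1902) thirteenth problem, and the d'Alembert-type solution of a mixed-derivative equation by integrals over simplices.

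## 3. Additive Means

In this section, we introduce the limiting errors and show that they arise even without interactions. Define

$$
K_r=\inf\Big\{\mathrm{KL}(f\,\|\,e^P):\ P \text{ a polynomial},\ \deg P\le r,\ \int_{\mathbb R} e^P=1\Big\}.
$$

There is no such $P$ for $r=1$, so $K_1=\infty$. The following facts are familiar from maximum entropy theory (see Cover and Thomas, 2006, chap. 12).

**Claim 1.** *For $r\ge2$, the infimum is attained at a unique density $f_r$. The density $f_2$ is the Gaussian with the mean and variance of $\varepsilon$, and $f_{2j+1}=f_{2j}$. If $\varepsilon$ has skewness zero and kurtosis at least three, then $f_4=f_2$. If $\mathbb E\varepsilon^4=\infty$, then $f_r=f_2$ for all $r\ge2$.*

Polynomials enter for a simple reason. If $P$ has degree $r$, then $P((y-m(x))/\sigma)$ expands in the powers $m(x)^j$, $j\le r$. The top power has a constant coefficient and is absorbed by the normalization. The remaining powers have order at most $p(r-1)$.

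**Proposition 2 (Upper bound).** *For every $\sigma>0$, we have $A_D(\sigma)\le K_{1+\lfloor D/p\rfloor}$. If $d\le D$, then $A_D(\sigma)=0$.*

This construction uses only a few polynomial statistics. For additive means, the next result shows that all other functions of $y$ give no improvement in the limit.

**Proposition 3 (Additive means).** *Assume that, almost surely, at least $D+1$ coordinates of $\nabla m(X)$ are nonzero.*

1. *For any order $p$, $\liminf_{\sigma\to0}\inf_{q\in\mathcal Q_D}R_\sigma(q)\ge K_{D+1}$.*
2. *If $m$ is additive, then $A_D(\sigma)\to K_{D+1}$.*
3. *If $m$ is additive and $f$ is continuous and positive, then for each fixed $\sigma$, $A_D(\sigma)=0$ if and only if $\log f$ is a polynomial of degree at most $D+1$.*

As an example, take the noise in the disjoint support example of Gao and Hastie, an equal mixture of Gaussians with means $\pm0.5$ and variance $0.06$. Its entropy exceeds that of one component by at most $\log2$, so

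$$
K_3=K_2\ge\tfrac12\log(0.31/0.06)-\log2>0.12.
$$

With one covariate, enough splines drive the error to zero. With the mean $x_1+x_2+x_3$, trees of depth two have limiting error above $0.12$ for any number of splines.

## 4. Means with Interactions

In this section, we show that Proposition 2 is sharp for almost every mean once $d\ge D+2$.

### 4.1 A General Lower Bound

When $\sigma$ is small, the data lie near the surface $y=m(x)$. To fit a term $((y-m(x))/\sigma)^{r+1}$, the score $\partial_y\log q$ must contain a component that vanishes to order exactly $r$ on the level sets of $m$. By (2), the score has order $D$ in $x$. The following condition rules out such a component.

Call $m$ *$r$-rigid* if there are an open set $U$ with $\mathbb P(X\in U)=1$ and a differential operator $\mathcal L=\sum_\alpha a_\alpha(x)\partial^\alpha$, with smooth coefficients on $U$, such that:

- at each point of $U$, at least $D+1$ coordinates of $\nabla m$ are nonzero;
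- each multi-index $\alpha$ in the sum involves more than $D$ distinct coordinates;
- for every smooth function $\lambda$ and every $x\in U$,

$$
\mathcal L\big[\lambda(\cdot)\,(m(\cdot)-m(x))^r\big](x)=\lambda(x).
\tag{3}
$$

**Proposition 4 (Lower bound).** *If $m$ is $r$-rigid, then*

$$
\liminf_{\sigma\to0}\ \inf_{q\in\mathcal Q_D}R_\sigma(q)\ge K_r.
$$

*If $m$ is $1$-rigid, then $\inf_{q\in\mathcal Q_D}R_\sigma(q)\ge(1-o(1))\log(1/\sigma)$.*

No smoothness is required of $q$. This matters because tree ensembles are discontinuous and may oscillate on scales finer than $\sigma$.

### 4.2 Generic Means

Fix an integer $N$ with

$$
\binom N{D+1}>\sum_{k=0}^D\binom dk\binom Nk,
\tag{4}
$$

which holds for all large $N$. Let $\mathcal J$ be the space of polynomials in $d$ variables with degree at most $N$, order $p$ and no constant term. The degree-$N$ Taylor polynomial $\mu_x$ of $t\mapsto m(x+t)-m(x)$ belongs to $\mathcal J$.

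**Proposition 5 (Rigidity).** *Let $d\ge D+2$ and $r=1+\lfloor D/p\rfloor$. There is a nonzero polynomial function $\Delta$ on $\mathcal J$, not depending on $m$, such that $m$ is $r$-rigid whenever $\Delta(\mu_x)\ne0$ for almost every $x$. For every $m$ of order $p$, this condition holds for $m+\pi$ for Lebesgue-almost every $\pi\in\mathcal J$.*

We call means satisfying this condition *generic*.

The idea of the proof is to differentiate with respect to the mean itself. If a function $\lambda m^r$ of order $D$ existed for all nearby $m$, then $r$ such differentiations would produce the functions $\lambda h_1\cdots h_r$ on a level set, with arbitrary $h_i$ of order $p$. Since $pr>D$, there are more such products than functions of order $D$.

**Proposition 6 (Means with interactions).** *Let $d\ge D+2$ and let $m$ be generic of order $p$. If $D\ge p$, then*

$$
\lim_{\sigma\to0}A_D(\sigma)=K_{1+\lfloor D/p\rfloor}.
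$$

*If $D<p$, then $A_D(\sigma)/\log(1/\sigma)\to1$.*

A model that ignores the covariates already achieves $\log(1/\sigma)+O(1)$. Below depth $p$, boosting therefore gains nothing to first order. From depth $p$ on, Claim 1 shows that the limit can decrease only at depths $3p,5p,7p,\ldots$, as long as $d\ge D+2$.

For example, take Laplace noise and generic pairwise interactions among at least eleven covariates. Every depth from two to nine has the same limiting error, $\frac12\log(\pi/e)$.

## 5. One More Covariate than the Depth

In this section, we show that the condition $d\ge D+2$ is exact. Call $m$ *monotone* if none of its first partial derivatives vanishes on $[0,1]^d$.

**Proposition 7.** *If $d=D+1$ and $m$ is monotone, of any order, then $A_D(\sigma)\to K_{D+1}$.*

Consider two covariates, Gaussian noise and $m(x)=x_1+x_2+x_1x_2^2$. Boosted regression stumps have a fixed positive error for this mean. The approximation error of LinCDE stumps tends to zero, although that requires locating the response to within a fraction of $\sigma$. The reason is that the terms in (2) may depend on $y$. Near the regression surface, $y$ and any $D$ covariates nearly determine the remaining one.

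The monotonicity assumption cannot simply be dropped.

**Claim 8.** *Let $X$ be uniform on $(0,1)^2$, let $m(x)=(x_1-\frac12)(x_2-\frac12)$, and let $\varepsilon$ be standard Gaussian. Then $K_2=0$, but $\liminf_{\sigma\to0}A_1(\sigma)\ge\log2$.*

## 6. Fitted Densities and Pretreatment

In this section, we identify the fitted shape and compare the two pretreatments proposed for LinCDE.

### 6.1 Fitted Densities

**Proposition 9.** *In the setting of Proposition 3(2), 6 or 7, let $r$ be the degree given there, and suppose $r\ge2$. If $q_\sigma\in\mathcal Q_D$ and $R_\sigma(q_\sigma)\to K_r$, then*

$$
\mathbb E\int\big|\sigma q_\sigma(m(X)+\sigma u\mid X)-f_r(u)\big|\,du\to0.
$$

For a generic mean with $d\ge D+2$ and $p\le D<3p$, every asymptotically optimal fit is therefore asymptotically Gaussian. Under a strong signal, a symmetric and unimodal fit may reflect the depth of the trees rather than the data.

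### 6.2 Response Transformation and Centering

Suppose we transform the response by a diffeomorphism of $\mathbb R$, fit a model, and transform back. The resulting density still has the form (2), so the asymptotic lower bounds apply to it.

Centering instead fits the residual $Y-\hat m(X)$, and the resulting model can lie outside $\mathcal Q_D$.

**Claim 10.** *Fix $\sigma$, and let $\hat m_n\to m$ in $L^2(\rho)$. Then the infimum of the risk of $q_0(y-\hat m_n(x))$, over LinCDE models $q_0$ with no splits, tends to zero.*

Sums of regression trees of depth $p$ approximate $m$ arbitrarily well. Centering thus restores the regression rule for the approximation error.

## 7. Discussion

In this paper, we find the strong-signal limit of the approximation error of LinCDE boosting. For generic means in many covariates, each additional degree in the fitted log-density costs $p$ levels of depth. Centering avoids this cost, so it does more than save basis functions.

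Several questions remain.

- *Rates.* Proposition 2 and Proposition 3(3) hold at every noise level, but we do not determine the speed of convergence in (1).
- *Exceptional means.* We have no closed form for $\Delta$. For nongeneric means with interactions, and for nonmonotone ones with $d=D+1$, Propositions 2 and 3 give bounds that need not agree.
- *Finite samples.* Deeper trees increase estimation error, and the best depth at a given sample size must balance this against (1).

## Appendix A. Auxiliary Results

The letters $c,C$ denote positive constants that may change from line to line. Since $f$ is bounded and has finite variance, $\int f|\log f|<\infty$.

### A.1 Three Facts about the Divergence

For $a\ge0$ and $t\in\mathbb R$, let

$$
\Phi(a,t)=a\log a-at-a+e^t.
$$

This function is nonnegative, and it is continuous and convex in $t$. Since $\Phi(a,t)\ge e^t/2-a\log2$, finiteness of $\int\Phi(f,L)$ implies $Z=\int e^L<\infty$. In that case,

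$$
\int\Phi(f,L)=\mathrm{KL}(f\,\|\,e^L/Z)+Z-1-\log Z\ \ge\ \mathrm{KL}(f\,\|\,e^L/Z).
\tag{5}
$$

The inequality $e^t-1-t\ge|t|-1$ gives $\Phi(a,t)\ge a(|t-\log a|-1)$. Hence, on a bounded interval $I$ where $f\ge c$,

$$
\int_I|L|\le C\Big(1+\int\Phi(f,L)\Big).
\tag{6}
$$

Finally, for positive densities $g_1,g_2$, put $Z=\int\sqrt{g_1g_2}\le1$. Then

$$
\mathrm{KL}\big(f\,\|\,\sqrt{g_1g_2}/Z\big)=\tfrac12\mathrm{KL}(f\|g_1)+\tfrac12\mathrm{KL}(f\|g_2)+\log Z.
\tag{7}
$$

The class $\mathcal Q_D$ is closed under these normalized geometric means.

### A.2 Approximation by Splines and Trees

**Claim 11.** *Let $F(y,x)$ have the form of the right side of (2), with continuous terms. Suppose that, for some $\nu\ge2$ with $\mathbb E|\varepsilon|^\nu<\infty$,*

$$
-C(1+|y|^\nu)\le F(y,x)\le C-c|y|^\nu\qquad\text{on }\mathbb R\times[0,1]^d.
$$

*Then $A_D(\sigma)\le R_\sigma(q_F)$, where $q_F(y\mid x)\propto e^{F(y,x)}$. This also holds for $D=0$.*

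**Proof.** We may drop the term $g(x)$. Up to a constant,

$$
R_\sigma(q_F)=-\mathbb EF(Y,X)+\mathbb E\log\int e^{F(y,X)}dy.
$$

Let $y^B$ be the projection of $y$ on $[-B,B]$, and put

$$
F^B(y,x)=F(y^B,x)-\log\kappa(y^B)+\log\kappa(y).
$$

Then $|F^B|\le C(1+|y|^\nu)$ uniformly in $B$, and $\int_{|y|>B}e^{F^B}dy\le2e^{C-cB^\nu}/B$. By dominated convergence, $R_\sigma(q_{F^B})\to R_\sigma(q_F)$.

Now $F^B-\log\kappa$ is a sum of continuous functions of $(y^B,x_S)$ with $|S|\le D$. Each is a uniform limit of finite sums of products of a box indicator in $x_S$ and a cubic spline in $y$. The splines can be taken constant in both tails, and hence natural. A box indicator is a linear combination of products $\prod_{j\in S'}1\{x_j\le t_j\}$ with $S'\subseteq S$, which are trees of depth at most $D$. A uniform change of size $\eta$ in $F^B$ changes the risk by at most $2\eta$. ∎

## Appendix B. Proofs

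### B.1 Proof of Claim 1

A Gaussian shows that $K_r<\infty$. By (6), a minimizing sequence of polynomials has bounded coefficients. A subsequential limit $P$ satisfies $\int\Phi(f,P)\le K_r$ by Fatou's lemma, so (5) gives a minimizer. It is unique by (7).

The description of $f_2$ is Gaussian maximum likelihood. If $e^P$ is integrable, then $P$ has even degree and a negative leading coefficient, which gives $f_{2j+1}=f_{2j}$. Moreover, $\mathrm{KL}(f\|e^P)$ is finite only if $\mathbb E|\varepsilon|^{\deg P}<\infty$. This gives the last assertion.

Under the skewness and kurtosis conditions, $f$ and $f_2$ share three moments, and the fourth moment of $f$ is at least that of $f_2$. For a density $e^P$ with $\deg P\le4$, the quartic coefficient of $\log f_2-P$ is nonnegative. Therefore

$$
\mathrm{KL}(f\|e^P)-K_2=\int f(\log f_2-P)\ge\int f_2(\log f_2-P)\ge0.\qquad∎
$$

### B.2 Proof of Proposition 2

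Let $r=1+\lfloor D/p\rfloor$. There is nothing to prove in the first assertion if $r=1$. Otherwise, write

$$
F(y,x)=\log f_r\Big(\frac{y-m(x)}\sigma\Big)=\sum_{j=0}^rc_j(y)\,m(x)^j.
$$

The coefficient $c_r$ is constant, and $m^j$ has order $pj\le D$ for $j<r$. Claim 11 applies with $\nu=\deg\log f_r$, and $R_\sigma(q_F)=K_r$.

For the second assertion, choose uniformly bounded, continuous, compactly supported densities $h_n\to f$ almost everywhere. Put $g_n=(1-\eta)h_n+\eta\kappa$. Since $|\log g_n(u)|\le C_\eta(1+u^2)$, dominated convergence gives

$$
\mathrm{KL}(f\|g_n)\to\mathrm{KL}\big(f\,\|\,(1-\eta)f+\eta\kappa\big)\le-\log(1-\eta).
$$

If $d\le D$, Claim 11 applies to $\log g_n((y-m(x))/\sigma)$ with $\nu=2$. Let $n\to\infty$ and then $\eta\to0$. ∎

### B.3 Proof of Proposition 4

Shifting and rescaling $\varepsilon$ does not affect the assertions, so assume $f\ge c$ on $[-1,1]$. For $q\in\mathcal Q_D$, write

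$$
L(u,x)=\log\{\sigma q(m(x)+\sigma u\mid x)\},\qquad
\delta(x)=\int\Phi(f(u),L(u,x))\,du.
$$

Then $\int e^{L(u,x)}du=1$ and $R:=R_\sigma(q)=\int\rho\,\delta$. Put $M=\log(1/\sigma)$. Constants below do not depend on $\sigma$ or $q$.

**Step 1: Localization.** The set $V=U\cap\{\rho>0\}$ is open and has probability one. Call a closed cube $Q$ *good* if there is a strictly larger concentric closed cube $Q'\subset V$ on which $D+1$ fixed coordinates of $\nabla m$ have no zero. By lower semicontinuity, $\rho\ge c$ on $Q'$, so $\int_{Q'}\delta\le CR$.

For each $\eta>0$, there are finitely many good cubes $Q_i$ with disjoint interiors such that

$$
\sum_i|Q_i|\min_{Q_i}\rho\ge1-\eta.
$$

Indeed, take the good cubes in a fine dyadic grid, and use lower semicontinuity and Fatou's lemma.

It therefore suffices to prove two statements for a good cube $Q$, along any sequence $\sigma\to0$ with $q=q_\sigma$:

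- (a) If $R=O(1)$, then $\liminf\int_Q\delta\ge|Q|K_r$.
- (b) If $r=1$ and $R=O(M)$, then $\liminf M^{-1}\int_Q\delta\ge|Q|$.

**Step 2: A growth bound.** We show that for some $\gamma>0$,

$$
\int_{-T}^T\int_Q|L(u,x)|\,dx\,du\le C(1+R)T^\gamma,\qquad1\le T\le c/\sigma.
\tag{8}
$$

For $T=1$, inequality (6) gives this bound even with $Q'$ in place of $Q$.

Let $S$ be the set of $D+1$ coordinates attached to $Q$. For $h>0$ and $b\in\{0,1\}^{\{0\}\cup S}$, let $\tau_b$ be the translation that subtracts $b_0\sigma h$ from $y$ and adds $b_j\sigma h\operatorname{sign}(\partial_jm)$ to $x_j$, $j\in S$. Every term of (2) omits either $y$ or a coordinate in $S$. Hence

$$
\sum_b(-1)^{|b|}\log(\sigma q)\circ\tau_b=0.
\tag{9}
$$

Within $Q'$, each $\tau_b$ with $b\ne0$ decreases $u=(y-m(x))/\sigma$ by an amount in $[c_1h,C_1h]$, where $0<c_1\le1\le C_1$. It also preserves the measure $du\,dx$.

Let $Q_t$ be $Q$ enlarged by $t$ in every coordinate direction, and let $I(T,t)$ be the integral of $|L|$ over $[-T,T]\times Q_t$. Take $h=T/C_1$ and $\theta=c_1/C_1$. If $Q_{t+\sigma T}\subseteq Q'$, each $\tau_b$ with $b\ne0$ maps

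$$
[T,(1+\theta)T]\times Q_t\quad\text{into}\quad[0,T]\times Q_{t+\sigma T}.
$$

The opposite translations do the same for negative $u$. By (9),

$$
I((1+\theta)T,t)\le2^{D+2}I(T,t+\sigma T).
$$

Iterate along the powers of $1+\theta$. Reaching scale $T$ enlarges the cube by at most $C\sigma T$ in total, which stays within $Q'$ for $T\le c/\sigma$. This proves (8).

**Step 3: A differential equation.** Let $n_0$ be the order of $\mathcal L$. By Leibniz's rule,

$$
(\mathcal M_j\lambda)(x)=\frac{(-1)^j}{j!}\,\mathcal L\big[\lambda(\cdot)(m(\cdot)-m(x))^j\big](x)
$$

defines a differential operator with smooth coefficients. By (3), $\mathcal M_r$ is multiplication by $(-1)^r/r!$. Applying (3) to $\lambda(\cdot)(m(\cdot)-m(x))^{j-r}$ shows that $\mathcal M_j=0$ for $j>r$.

For smooth $\Lambda(v,x)$, a Taylor expansion in $v$ to order $n_0$ now gives

$$
\mathcal L\big[\Lambda(y-m(\cdot),\cdot)\big](x)=\sum_{j=0}^r(\mathcal M_j\partial_v^j\Lambda)(y-m(x),x).
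$$

This identity expresses a differential operator in the smooth coordinates $(v,x)=(y-m(x),x)$, so it also holds for distributions. Every derivative in $\mathcal L$ involves more than $D$ coordinates. Thus $\partial_y\mathcal L\log q=0$ in distributions, which becomes

$$
\sum_{j=0}^r\sigma^{-j-1}\mathcal M_j\partial_u^{j+1}L=0.
$$

For a smooth function $w$ supported in the interior of $Q$, define

$$
L_w(u)=\int L(u,x)w(x)\,dx,\qquad w_j=(-1)^{r+1}r!\,\mathcal M_j^*w,
$$

where the star denotes the formal adjoint. Testing the equation against $w$ gives

$$
L_w^{(r+1)}=\sum_{j<r}\sigma^{r-j}L_{w_j}^{(j+1)}.
$$

Let $\mathcal I$ denote integration from $0$ to $u$. Then, for almost every $u$,

$$
L_w=P+\sum_{j<r}\sigma^{r-j}\,\mathcal I^{r-j}L_{w_j},
\tag{10}
$$

where $P$ is a polynomial of degree at most $r$, depending on $\sigma$, $q$ and $w$.

**Step 4: Proof of (a).** Let $0\le\varphi\le1$ be smooth, supported in the interior of $Q$, and equal to one on most of $Q$. Take $w=\varphi/\int\varphi$, and pass to a subsequence attaining $\liminf\int w\delta$.

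By (8), the sum in (10) tends to zero locally uniformly, and $P$ is bounded in $L^1[-1,1]$. Along a further subsequence, $L_w$ therefore converges almost everywhere to a polynomial $P_\infty$ of degree at most $r$. Jensen's inequality, Fatou's lemma and (5) give

$$
\liminf\int w\delta\ \ge\ \liminf\int\Phi(f,L_w)\ \ge\ \int\Phi(f,P_\infty)\ \ge\ K_r.
$$

Since $\int_Q\delta\ge(\int\varphi)\int w\delta$ and $\int\varphi$ can be arbitrarily close to $|Q|$, statement (a) follows.

**Step 5: Proof of (b).** Fix $\omega\in(0,1)$, and put $T=\sigma^{\omega-1}$. Choose an integer $n>n_0$ with $\omega n/n_0>\gamma$. With $\varphi$ as above, take $w=\varphi^n/\int\varphi^n$. Then $|w_0|\le C\varphi^{n-n_0}$. For $|t|\le T$, define

$$
W(t,x)=w(x)-\sigma^\omega\operatorname{sign}(t)\,(1-|t|/T)\,w_0(x).
$$

We have $(2T)^{-1}\iint W=1$ and $W_+\le C$. The function $W$ can be negative only where $\varphi^{n_0}\le C\sigma^\omega$, so $W_-\le C\sigma^{\omega n/n_0}$.

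By (10), $L_w$ equals an affine function plus $\sigma\mathcal IL_{w_0}$, and we use this continuous version. Averaging over $[u-T,u+T]$ gives

$$
\frac1{2T}\int_{-T}^TL_w(u+t)\,dt=L_w(u)+\frac\sigma{2T}\int_{-T}^T\operatorname{sign}(t)(T-|t|)L_{w_0}(u+t)\,dt.
$$

Writing $\tilde L=L(u+t,x)+\log(2T)$, we obtain

$$
L_w(u)+\log(2T)=\frac1{2T}\iint\tilde L\,W
\le\frac1{2T}\iint e^{\tilde L}W_++\frac1{2T}\iint|\tilde L|\,W_-.
$$

The first term on the right is at most $C$, because $e^{L(\cdot,x)}$ is a density. For $|u|\le T$ and small $\sigma$, (8) bounds the second by $CM\sigma^{\omega n/n_0-\gamma}$, which tends to zero. Consequently,

$$
L_w(u)\le-(1-\omega)M+C,\qquad|u|\le T.
$$

By Jensen's inequality,

$$
\int w\delta\ge\int_{-T}^Tf(\log f-1-L_w)\ge(1-\omega)M\,\mathbb P(|\varepsilon|\le T)-C.
$$

Thus $\liminf M^{-1}\int_Q\delta\ge(1-\omega)\,|\{\varphi=1\}|$. Let $\omega\to0$ and $|\{\varphi=1\}|\to|Q|$. ∎

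### B.4 Proof of Proposition 3

For $|S|=D+1$, write $\partial_S=\prod_{j\in S}\partial_j$ and $m_S=\prod_{j\in S}(\partial_jm)$. Then

$$
\partial_S\big[\lambda(\cdot)(m(\cdot)-m(x))^{D+1}\big](x)=(D+1)!\,m_S(x)\lambda(x).
$$

On $U=\{\sum_Sm_S^2>0\}$, the operator

$$
\mathcal L=\frac{\sum_Sm_S\,\partial_S}{(D+1)!\sum_Sm_S^2}
$$

shows that $m$ is $(D+1)$-rigid. Part 1 follows from Proposition 4. Part 2 and the sufficiency in part 3 then follow from Proposition 2.

For the necessity, suppose $R_\sigma(q_n)\to0$. Choose an open cube $Q$ on which $\rho>0$ and some $m_S$ has no zero. By Pinsker's inequality, along a subsequence,

$$
\log(\sigma q_n(y\mid x))\to\log f((y-m(x))/\sigma)
$$

almost everywhere on $\mathbb R\times Q$. As in (9), every mixed difference of the left side in $(y,x_S)$ vanishes. For each choice of steps, the same holds for the limit almost everywhere, and hence everywhere by continuity.

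Since $m$ is additive, at a fixed $x\in Q$ we can choose the $D+2$ steps so that each changes the argument of $f$ by the same prescribed small amount. All $(D+2)$-fold differences of $\log f$ with small equal steps therefore vanish. Its distributional derivative of order $D+2$ is then zero, so it is a polynomial of degree at most $D+1$. ∎

### B.5 Proof of Proposition 5

Let $\mathcal P$ be the algebra of polynomials in $t_1,\ldots,t_d$ modulo terms of degree greater than $N$. Let $\mathcal P_D$ be the span of the monomials involving at most $D$ variables, and let $\Pi$ be the projection onto the span of the remaining monomials. The dimension of $\mathcal P_D$ is the right side of (4).

Consider the linear map

$$
T_\mu:\lambda\mapsto\Pi(\lambda\mu^r),\qquad\lambda\in\mathcal P.
$$

Its matrix entries are polynomials in $\mu\in\mathcal J$. We claim that the functional $\lambda\mapsto\lambda(0)$ lies in the row space of this matrix over the field of rational functions on $\mathcal J$.

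Suppose not. Then there is a rational map $\mu\mapsto\lambda_\mu\in\mathcal P$ with

$$
\lambda_\mu(0)=1,\qquad\lambda_\mu\,\mu^r\in\mathcal P_D.
$$

Choose $\mu_*\in\mathcal J$ at which this map is regular and $\partial_d\mu_*(0)\ne0$. Differentiate the second relation at $\mu_*$ in directions $h_1,\ldots,h_r\in\mathcal J$. Every resulting term keeps a factor $\mu_*$, except the one in which all derivatives fall on $\mu^r$. Therefore

$$
\lambda_{\mu_*}h_1\cdots h_r\in\mathcal P_D+\mu_*\mathcal P.
\tag{11}
$$

Since $r\le D+1\le pr$, the set $\{1,\ldots,D+1\}$ can be divided into $r$ nonempty blocks of size at most $p$. Hence every monomial in $t_1,\ldots,t_{D+1}$ with all exponents positive and degree at most $N$ is a product $h_1\cdots h_r$ with $h_i\in\mathcal J$. There are $\binom N{D+1}$ such monomials.

These monomials are linearly independent in $\mathcal P/\mu_*\mathcal P$. Indeed, the substitution $t_d\mapsto\mu_*$, with the other variables fixed, has an invertible linear part and so is an automorphism of $\mathcal P$. It takes $t_d\mathcal P$ to $\mu_*\mathcal P$, and it fixes our monomials because $D+1<d$.

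Multiplication by the unit $\lambda_{\mu_*}$ preserves their independence. By (11), the image of $\mathcal P_D$ in the quotient thus has dimension at least $\binom N{D+1}$. This contradicts (4) and proves the claim.

Clearing denominators, we obtain polynomial functions $\Delta\not\equiv0$ and $b_\alpha$ on $\mathcal J$ such that

$$
\Delta(\mu)\lambda(0)=\sum_\alpha b_\alpha(\mu)\,\partial^\alpha(\lambda\mu^r)(0)
$$

for all $\lambda$ and $\mu$. Here $|\alpha|\le N$, and each $\alpha$ involves more than $D$ coordinates. After multiplying both sides by $\prod_j\partial_j\mu(0)$, we may assume that this product divides $\Delta$. On $U=\{x:\Delta(\mu_x)\ne0\}$, all first partial derivatives of $m$ are then nonzero, and

$$
\mathcal L=\Delta(\mu_x)^{-1}\sum_\alpha b_\alpha(\mu_x)\,\partial^\alpha
$$

satisfies (3).

Finally, fix $x$. The map $\pi\mapsto\pi(x+\cdot)-\pi(x)$ is a linear bijection of $\mathcal J$. Hence $\Delta$ is nonzero at the Taylor polynomial of $m+\pi$ at $x$ for almost every $\pi$. Fubini's theorem gives the last assertion. ∎

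### B.6 Proof of Proposition 6

Propositions 4 and 5 give the lower bounds. If $D\ge p$, Proposition 2 gives the upper bound. If $D<p$, the model $q(y\mid x)=\kappa(y)$ has risk $\log(1/\sigma)+O(1)$. ∎

### B.7 Proof of Proposition 7

The lower bound is Proposition 3(1). For the upper bound, reflect coordinates so that all partial derivatives of $m$ are positive on the cube. Let $\bar x$ be the projection of $x$ on $[0,1]^d$, and redefine $m$ outside the cube as $m(\bar x)+\sum_i(x_i-\bar x_i)$. Its difference quotients in each coordinate then lie in $[c,C]$ throughout $\mathbb R^d$.

For $1\le j\le d$ and $t\in\mathbb R^j$, put

$$
x^t=(t_1,\ldots,t_j,x_{j+1},\ldots,x_d),\qquad a_j(x)=j!\prod_{i\le j}\partial_im(\bar x),
$$

where the derivatives are those of the original $m$. With $b_0=1\{m(x^t)\le y\}$ and $b_i=1\{t_i\ge x_i\}$ for $1\le i\le j$, define

$$
F_j(y,x)=\int_{\mathbb R^j}a_j(x^t)\Big[\prod_{i=0}^jb_i+(-1)^j\prod_{i=0}^j(1-b_i)\Big]dt.
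$$

We first compare $F_j$ with $v^j$, where $v=y-m(x)$. If $v>0$, only the first product contributes. It is the indicator of

$$
\{t:\ t_i\ge x_i\text{ for }i\le j,\quad m(x^t)-m(x)\le v\}.
$$

This set lies between two simplices with side lengths proportional to $v$. For interior $x$, its volume is asymptotic to $v^j/a_j(x)$ as $v\to0$. If $v<0$, the same argument applies to the second product. Thus

$$
c\le F_j(y,x)/v^j\le C\quad(v\ne0),\qquad
F_j(m(x)+v,x)/v^j\to1\quad(v\to0),
\tag{12}
$$

where the limit holds for $x\in(0,1)^d$. The function $F_j$ is continuous by dominated convergence.

We next show that $F_j$ has the form (2). Fix $t$ and $x_{j+1},\ldots,x_d$. Then $b_0$ depends only on $y$, and $b_i$ only on $x_i$. The coefficient of $b_0b_1\cdots b_j$ in the bracket is $1+(-1)^j(-1)^{j+1}=0$. Every mixed difference of $F_j$ in $(y,x_1,\ldots,x_j)$ therefore vanishes. Consequently, $F_j(y,x)$ is a signed sum of values of $F_j$ with at least one of these variables replaced by zero. Each such term either omits $y$ or involves at most $d-1=D$ covariates.

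Write $\log f_{D+1}(u)=\sum_{j=0}^\nu c_ju^j$, where $\nu\le d$ is even, $c_\nu<0$ and $\mathbb E|\varepsilon|^\nu<\infty$. Set

$$
F=c_0+\sum_{j=1}^\nu c_j\sigma^{-j}F_j.
$$

By (12), $F(m(x)+\sigma u,x)\to\log f_{D+1}(u)$ for interior $x$. Moreover, uniformly in $\sigma$ and $x$,

$$
-C(1+|u|^\nu)\le F(m(x)+\sigma u,x)\le C-c|u|^\nu.
$$

Dominated convergence gives $R_\sigma(q_F)\to K_{D+1}$. Claim 11, applied for each fixed $\sigma$, completes the proof. ∎

### B.8 Proof of Claim 8

Move the origin to the center of the square. The maps

$$
(y,x_1,x_2)\mapsto(-y,-x_1,x_2),\qquad(y,x_1,x_2)\mapsto(-y,x_1,-x_2)
$$

preserve the law of the data and generate a group of order four. Given $q\in\mathcal Q_1$, take the normalized geometric mean of its four images. By two applications of (7), this does not increase the risk.

The group average of any function of $(y,x_j)$ is even in $y$. The new density therefore gives probability $1/2$ to each sign of $y$. The true conditional probability of one sign tends to one for almost every $x$. The data processing inequality and Fatou's lemma give the bound $\log2$. ∎

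### B.9 Proof of Proposition 9

The proofs of Propositions 2 and 7 supply densities $q_\sigma^*\in\mathcal Q_D$ whose risks tend to $K_r$ and which satisfy the stated conclusion. It suffices to compare $q_\sigma$ with $q_\sigma^*$.

Let $Z(x)=\int\sqrt{q_\sigma q_\sigma^*}\,dy$. By (7), their normalized geometric mean has risk

$$
K_r+o(1)+\mathbb E\log Z(X).
$$

This density belongs to $\mathcal Q_D$, so its risk is at least $K_r-o(1)$ by Proposition 4. Hence

$$
\mathbb E(1-Z(X))\le-\mathbb E\log Z(X)\to0.
$$

The inequality $\int|q_\sigma-q_\sigma^*|\,dy\le\sqrt{8(1-Z)}$ finishes the proof. ∎

### B.10 Proof of Claim 10

Apply the second part of the proof of Proposition 2 with $m=0$ and $D=0$. It gives a model $q_0$ with no splits whose divergence from the density of $\sigma\varepsilon$ is arbitrarily small. Natural splines have bounded derivatives, so $|(\log q_0)'(y)|\le C(1+|y|)$. By the Cauchy–Schwarz inequality,

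$$
\mathbb E\log q_0\big(\sigma\varepsilon+m(X)-\hat m_n(X)\big)\to\mathbb E\log q_0(\sigma\varepsilon).\qquad∎
$$
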